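\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\NW}{\mathcal{NW}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cNP}{\mathsf{NP}}
\newcommand{\cRP}{\mathsf{RP}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Approximating Nash Welfare in Additively Separable Hedonic Games: A Trichotomy for Finite Valuation Sets and Hardness for Friends and Enemies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating Nash Welfare in Hedonic Games}
\institute{}
\maketitle

\begin{abstract}
We classify the approximability of Nash welfare in additively separable hedonic games with $n$ agents for every fixed finite set $A$ of allowed valuations. The problem is trivial unless $A$ contains both a positive and a negative number, so suppose that it does. If $0\notin A$ and $\lceil x/|y|\rceil$ is the same for all positive $x$ and negative $y$ in $A$, then symmetric games admit an $\mathcal O(n)$-approximation, and no $n^{1-\varepsilon}$-approximation unless $\cNP=\cRP$. In all remaining cases, including every such $A$ when symmetry is dropped, no finite ratio is achievable unless $\cP=\cNP$. The $n^{1-\varepsilon}$ bound also holds for utilitarian welfare, which answers an open question on symmetric games with valuations $\{-1,1\}$.

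We then consider the two standard classes whose valuations depend on~$n$. For aversion to enemies games, the known ratio $n-1$ cannot be improved to $n^{1-\varepsilon}$ unless $\cP=\cNP$. For appreciation of friends games without symmetry, Nash welfare has no constant-factor approximation unless $\cP=\cNP$, and no $o(\log\log n)$-approximation unless $\cNP$ has quasi-polynomial-time algorithms. For this class, even hardness of exact maximization was open.
\end{abstract}

\section{Introduction}

In an additively separable hedonic game (ASHG), agents are to be partitioned into coalitions, and each of them adds up her valuations for the other members of her coalition~\cite{BJ02}. Pagano and Schlenga~\cite{PS26} recently proposed to judge such partitions by their Nash welfare, the geometric mean of the utilities. This objective does not depend on the scale on which an agent reports her values. In symmetric games with a positive optimum, they showed that every finite approximation of it is contractually Nash stable. In fair division with additive valuations, Nash welfare can be approximated within a constant factor~\cite{CG18}. It is natural to ask how much of this tractability survives in coalition formation.

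The known bounds leave a wide range of answers. Pagano and Schlenga obtained ratios linear in the number $n$ of agents for aversion to enemies games (AEGs) and for symmetric appreciation of friends games (AFGs). Their lower bound for general ASHGs is $1.0000759$. This raises three questions.
\begin{enumerate}
\item For which valuations is a finite ratio achievable at all?
\item Where it is achievable, can it be substantially sublinear?
\item Is Nash welfare hard in AFGs, where one friend outweighs all enemies?
\end{enumerate}
We answer the first two questions for all fixed finite sets of valuations, and the second also for AEGs. We answer the third by ruling out every constant ratio, unless $\cP=\cNP$, when friendship need not be mutual.

\subsection{Related Work}

The closest work is that of Pagano and Schlenga~\cite{PS26}. In addition to the results above, they proved that exact maximization is $\cNP$-hard in symmetric AEGs, and they studied bounds on the size and number of coalitions. They left open whether their ratios are tight, whether AEGs are hard to approximate, and whether AFGs are hard at all. Their inapproximability bound is inherited from two-sided matching~\cite{GSVY25}. In the related fractional hedonic games, Nash welfare is $\cNP$-hard~\cite{AGG15} and $\mathsf{APX}$-hard~\cite{FHG27}.

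More is known about other objectives. Aziz et al.~\cite{ABS13} proved $\cNP$-hardness for utilitarian and egalitarian welfare. Utilitarian welfare is hard to approximate within $n^{1-\varepsilon}$ in AEGs~\cite{FKV22} and in symmetric games with valuations $\{-1,0,1\}$~\cite{BCMSZ}. Bullinger et al.~\cite{BCMSZ} state the symmetric case with valuations $\{-1,1\}$ as open, even for constant ratios. In AFGs, utilitarian welfare is $\cNP$-hard to maximize but has a constant-factor approximation~\cite{FFV25}. For egalitarian welfare, Elkind et al.~\cite{EFV25} proved $n^{1-\varepsilon}$-hardness in AEGs and $\cNP$-hardness in AFGs. They identified agents with a single friend as the obstacle for their AFG algorithm. Such agents also drive our AFG reduction.

Several of our tools have predecessors. Peters~\cite{Pet16} used Dirac's theorem to reduce coalitions in majority games to edges and triangles, which is the argument behind the case $k=1$ of Theorem~\ref{thm:alg}. Our reductions from three-dimensional matching follow the dummy-job scheme of Lenstra et al.~\cite{LST90}. Theorem~\ref{thm:gap} combines the link between cliques and quadratic forms~\cite{MS65} with a random blow-up. Replacing weights by random or pseudorandom signs is a known device in correlation clustering~\cite{Tan07,GS26}. The covering problem in our AFG reduction is a variant of the recursive group Steiner tree construction of Halperin and Krauthgamer~\cite{HK03}, which builds on~\cite{HKKSW07}. We give a self-contained analysis because we also need to control the total cost of the tree.

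\subsection{Our Contribution}

Our first main result, Theorem~\ref{thm:main} in Section~\ref{sec:finite}, is the classification in Table~\ref{tab:main}. A finite set $A$ is \emph{mixed} if it contains a positive and a negative number. A mixed set is \emph{uniform} if $0\notin A$ and $\lceil x/|y|\rceil$ is the same for all positive $x\in A$ and negative $y\in A$. For example, $\{-1,1\}$, $\{-2,-1,1\}$ and $\{-2,3,4\}$ are uniform, whereas $\{-1,0,1\}$, $\{-1,1,2\}$ and $\{-2,4,5\}$ are not. The lower bound for uniform sets also answers the question of Bullinger et al., assuming $\cNP\ne\cRP$.

\begin{table}[t]
\centering
\caption{Polynomial-time approximability of Nash welfare with valuations in a fixed finite set $A$. The $n^{1-\varepsilon}$ bound assumes $\cNP\neq\cRP$; the others assume $\cP\ne\cNP$.}\label{tab:main}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
$A$ & symmetric games & all games\\
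\midrule
not mixed & exact & exact\\
mixed, uniform & $\mathcal O(n)$, but not $n^{1-\varepsilon}$ & no finite ratio\\
mixed, not uniform & no finite ratio & no finite ratio\\
\bottomrule
\end{tabular}
\end{table}

In Section~\ref{sec:aeg}, we show that the linear ratio for AEGs has the optimal exponent unless $\cP=\cNP$. Section~\ref{sec:afg} contains our second main result, Theorem~\ref{thm:afg}: unless $\cP=\cNP$, general AFGs admit no constant-factor approximation. This separates Nash welfare from utilitarian welfare on this class. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelims}

An \emph{ASHG} consists of a set $N$ of $n$ agents and valuations $v_i(j)\in\mathbb Q$ for distinct $i,j\in N$. It is \emph{symmetric} if $v_i(j)=v_j(i)$ for all $i\ne j$. Agent $i$ has utility $u_i(C)=\sum_{j\in C\setminus\{i\}}v_i(j)$ in a coalition $C\ni i$. For a partition $\pi$ of $N$, we write $u_i(\pi)$ for her utility in her own coalition.

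A partition is \emph{individually rational} (IR) if all utilities are nonnegative, and \emph{positive} if all are strictly positive. As in~\cite{PS26}, Nash welfare is defined on IR partitions, by
\[
\NW(\pi)=\Big(\prod_{i\in N}u_i(\pi)\Big)^{1/n}.
\]
Let $\pi^*$ be a maximizer. An \emph{$\alpha(n)$-approximation} is a polynomial-time algorithm that always returns an IR partition $\pi$ with $\alpha(n)\NW(\pi)\ge\NW(\pi^*)$. Whatever the function $\alpha$, such an algorithm finds a positive partition whenever one exists.

Agent $j$ is a \emph{friend} of $i$, or $i$ \emph{likes} $j$, if $v_i(j)>0$. She is an \emph{enemy} of $i$ if $v_i(j)<0$. The set of friends of $i$ is $F_i$. In a symmetric game, the pairs of friends form the \emph{friendship graph}. An \emph{$A$-game} is an ASHG with all valuations in $A$. \emph{AEGs} and \emph{AFGs}~\cite{DBHS06} have valuations in $\{-n,1\}$ and $\{-1,n\}$, respectively.

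For a family $\mathcal F$ of graphs, an \emph{$\mathcal F$-factor} of a graph is a spanning subgraph each of whose components is isomorphic to a member of $\mathcal F$. The components need not be induced subgraphs.

\section{Finite Valuation Sets}\label{sec:finite}

\begin{theorem}\label{thm:main}
Fix a finite set $A\subseteq\mathbb Q$.
\begin{enumerate}
\item If $A$ is not mixed, Nash welfare in $A$-games can be maximized in polynomial time.
\item If $A$ is mixed and uniform, symmetric $A$-games admit an $\mathcal O(n)$-approximation. Unless $\cNP=\cRP$, they admit no $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$.
\item If $A$ is mixed, $A$-games admit no $\alpha(n)$-approximation for any function $\alpha$, unless $\cP=\cNP$. If $A$ is mixed and not uniform, this holds even for symmetric $A$-games.
\end{enumerate}
\end{theorem}

The first part is immediate. Without negative valuations the grand coalition is optimal, and without positive ones the partition into singletons is. The other parts follow from Theorems~\ref{thm:alg} and~\ref{thm:positive} and Corollary~\ref{cor:gap}.

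For a mixed set $A$, let $a$ and $a'$ be its smallest and largest positive elements. Let $-b$ and $-b'$ be its smallest and largest nonpositive elements, so that $b>0$ and $0\le b'\le b$. Put $k=\lceil a/b\rceil$. Then
\begin{equation}\label{eq:k}
(k-1)b<a\le kb,
\end{equation}
and $A$ is uniform if and only if $a'\le kb'$. The number $k$ limits how large a coalition an agent can tolerate.

\begin{restatable}{lemma}{sizelemma}\label{lem:size}
Let $0<x\le ky$. Suppose that agent $i$ values each of her friends at most $x$ and every other agent at most $-y$. If $u_i(C)>0$ and $i$ has $d$ friends in $C$, then $|C|\le(k+1)d$.
\end{restatable}

\subsection{Uniform Sets}

For uniform $A$, Lemma~\ref{lem:size} applies to every agent. In a symmetric game, every coalition of a positive partition is therefore dense enough to be cut into small pieces that remain positive. Let $\mathcal F_1=\{K_2,K_3\}$. For $k\ge2$, let $\mathcal F_k=\{K_{1,1},\dots,K_{1,k}\}$ consist of the stars with at most $k$ leaves.

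\begin{restatable}{theorem}{algthm}\label{thm:alg}
Let $A$ be mixed and uniform. A symmetric $A$-game has a positive partition if and only if its friendship graph has an $\mathcal F_k$-factor. Consequently, these games admit an approximation with ratio $(n-1)\,a'/(a-(k-1)b)$.
\end{restatable}

\subsection{Hardness of Positive Welfare}

If $A$ is not uniform, the number of leaves that a star can support depends on who the leaves are. Without symmetry, a similar effect can be produced from any one positive and one negative value. In both cases, a gadget can be made to host either one demanding agent or two undemanding ones. This suffices to encode three-dimensional matching.

\begin{restatable}{theorem}{positivethm}\label{thm:positive}
For every mixed finite set $A$, it is $\cNP$-complete to decide whether an $A$-game has a positive partition. If $A$ is not uniform, this holds even for symmetric $A$-games.
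\end{restatable}

\subsection{Hardness of Sublinear Approximation}

It remains to show that the factors of Theorem~\ref{thm:alg} are essentially the best one can compute. The difficulty is that a uniform set offers neither neutral pairs nor prohibitive penalties. We simulate arbitrary small valuations by random ones. In the negative case, every large coalition has a slightly negative expected valuation per pair, and this drift absorbs the random fluctuations.

\begin{restatable}{theorem}{gapthm}\label{thm:gap}
Fix rationals $a,b>0$ and $\varepsilon>0$. There is a randomized polynomial-time algorithm that maps a graph $H$ to a symmetric $\{-b,a\}$-game such that, with probability $1-o(1)$ as $H$ grows:
\begin{enumerate}
\item if $H$ is $3$-colorable, some partition gives every agent utility at least $n^{1-\varepsilon}$;
\item otherwise, the average utility in every partition is at most $n^{\varepsilon}$.
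\end{enumerate}
\end{restatable}

The geometric mean lies between the minimum and the average. Hence an $n^{1-3\varepsilon}$-approximation for any of these three quantities puts $3$-colorability in $\mathsf{BPP}$, which implies $\cNP=\cRP$.

\begin{corollary}\label{cor:gap}
Let $A$ be mixed and $\varepsilon>0$. Unless $\cNP=\cRP$, none of Nash, utilitarian and egalitarian welfare has an $n^{1-\varepsilon}$-approximation in symmetric $A$-games. In particular, this holds for $A=\{-1,1\}$.
\end{corollary}

The guarantee in Theorem~\ref{thm:alg} holds agent by agent, so all of Theorem~\ref{thm:main} is also valid for egalitarian welfare.

\section{Aversion to Enemies Games}\label{sec:aeg}

The valuations of an AEG depend on $n$, so Theorem~\ref{thm:main} does not apply. However, IR coalitions are cliques of friends, and Nash welfare is closely related to minimum entropy coloring~\cite{CFJ08}. A short reduction from graph coloring, in the spirit of the one for egalitarian welfare~\cite{EFV25}, shows that the ratio $n-1$ from~\cite{PS26} is essentially optimal.

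\begin{restatable}{theorem}{aegthm}\label{thm:aeg}
Unless $\cP=\cNP$, Nash welfare in symmetric AEGs has no $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$.
\end{restatable}

\section{Appreciation of Friends Games}\label{sec:afg}

Neither of the preceding sources of hardness is available in AFGs. If every agent has a friend, the grand coalition is positive. It gives agent $i$ utility $(n+1)|F_i|-(n-1)$, and no partition gives her more than $n|F_i|$. As computed in~\cite{EFV25}, the quotient is at most $2$ if $|F_i|\ge2$, and it is $n/2$ if $|F_i|=1$. Thus only the agents with a single friend can lose more than a factor of two. Nevertheless, the following holds.

\begin{restatable}{theorem}{afgthm}\label{thm:afg}
Consider AFGs that need not be symmetric. Unless $\cP=\cNP$, Nash welfare has no constant-factor approximation. It has no $o(\log\log n)$-approximation unless every problem in $\cNP$ can be solved in deterministic time $m^{\mathcal O(\log m)}$ on inputs of length $m$.
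\end{restatable}

The reduction plays two effects against each other. First, an agent who shares a coalition with her only friend has utility two plus the number of agents outside that coalition. If most agents are of this kind and sit in one coalition, Nash welfare is roughly proportional to the number of outsiders. Second, an outsider who leaves $M$ friends behind and keeps one multiplies the Nash product by about $1/M$. We can therefore attach additive costs to the logarithm of the objective. Since every outsider needs a friend outside, agents can leave only along paths of friendships. The result is a trade-off between the cost of a tree and the number of agents it reaches.

The good partitions in our construction consist of two coalitions. Hence Theorem~\ref{thm:afg} persists if at most two coalitions are allowed, a restriction under which AEGs are solvable exactly~\cite{PS26}.

\section{Conclusion}

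Under standard complexity assumptions, Nash welfare with a fixed finite set of valuations shows exactly three kinds of behavior. It is trivial, or it has an approximation threshold of $n^{1-o(1)}$, or it cannot be approximated at all. An arithmetic condition on the valuations, together with symmetry, decides between them. AEGs share the linear threshold.

We have not determined the threshold for general AFGs. Our conditional lower bound is of order $\log\log n$, and the grand coalition gives the upper bound $n/2$. The reduction uses one-way friendships and says nothing about symmetric AFGs. It would also be desirable to derandomize Theorem~\ref{thm:gap}, for which recent two-source extractors~\cite{Li26} are a natural tool.

\clearpage
\appendix
\section*{Appendix}

\subsection*{Proofs for Section~\ref{sec:finite}}

\sizelemma*
\begin{proof}
We have $0<u_i(C)\le dx-(|C|-1-d)y\le y\big((k+1)d+1-|C|\big)$. The claim follows by integrality. \qed
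\end{proof}

\algthm*
\begin{proof}
Let $G$ be the friendship graph and $C$ a coalition of a positive partition. By Lemma~\ref{lem:size} with $x=a'$ and $y=b'$, the graph $G[C]$ has minimum degree at least $|C|/(k+1)$. We show that it has an $\mathcal F_k$-factor.

Let $k\ge2$. A graph has an $\mathcal F_k$-factor if and only if deleting any vertex set $S$ leaves at most $k|S|$ isolated vertices~\cite{LV78,AK82}. If $G[C]-S$ has an isolated vertex, then $S$ contains all its neighbors, so $|S|\ge|C|/(k+1)$. Hence there are at most $|C|-|S|\le k|S|$ isolated vertices.

Let $k=1$. By Dirac's theorem, a graph of even order $m$ and minimum degree at least $m/2$ has a perfect matching. This settles even $|C|$. If $|C|$ is odd, the minimum degree is at least $(|C|+1)/2$. After deleting a vertex $w$, we therefore find a perfect matching with $(|C|-1)/2$ edges. As $w$ has more neighbors than that, it forms a triangle with one of these edges.

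Conversely, use the components of an $\mathcal F_k$-factor as coalitions. Every agent has at least one friend and at most $k-1$ enemies in her coalition. Her utility is at least $a-(k-1)b$, which is positive by~\eqref{eq:k}. No utility in any partition exceeds $(n-1)a'$, which gives the ratio. If there is no factor, the optimum is $0$ and we return singletons.

An $\mathcal F_1$-factor can be found in polynomial time~\cite{CHP82,HK84}. For $k\ge2$, we search for a spanning subgraph with all degrees between $1$ and $k$, which reduces to matching~\cite{LP86}. Repeatedly deleting an edge whose ends both have degree at least two turns it into an $\mathcal F_k$-factor. \qed
\end{proof}

\positivethm*
\begin{proof}
Membership in $\cNP$ is clear. We reduce from \textsc{3-Dimensional Matching}~\cite{GJ79}. Given disjoint sets $X,Y,Z$ of size $q$ and triples $T\subseteq X\times Y\times Z$, it asks whether $q$ triples cover $X\cup Y\cup Z$. The \emph{type} of a triple $(x,y,z)$ is $x$. Let $t_x$ be the number of triples of type $x$; we may assume $t_x\ge1$.

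We give three constructions. Each has an \emph{element agent} for every member of $Y\cup Z$, a set of agents $K_\tau$ (a \emph{gadget}) for every triple $\tau$, and $t_x-1$ \emph{blockers} of type $x$ for every $x\in X$. An element agent has friends only in the gadgets of triples containing her. In each case we show that a perfect matching yields a positive partition, and that every positive partition has the following property.
\begin{quote}
$(*)$ For every $x$, at least $t_x-1$ gadgets of type $x$ have no member in a coalition with an element agent.
\end{quote}
Property $(*)$ leaves at most one gadget of each type. Every element agent needs a friend in one of these gadgets, so their triples form a perfect matching.

\medskip\noindent\emph{Symmetric games, $A$ not uniform.}
Here $a'>kb'$. The gadget $K_\tau$ consists of a center and $k-1$ leaves. For $\tau=(x,y,z)$, the center has mutual valuation $a'$ with its leaves, with $y$ and with $z$. It has mutual valuation $a$ with each blocker of type $x$. Every other pair has valuation $-b$ if it contains a blocker, and $-b'$ otherwise.

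Given a perfect matching, join each matched gadget with its two elements, and each other gadget with its own blocker of the same type. All centers have positive utility. The other agents have utility $a'-kb'>0$ in coalitions of the first kind, and at least $a-(k-1)b>0$ in those of the second.

Now consider a positive partition. Every leaf is with its center. Thus a coalition $C$ with $g$ centers, $\beta$ blockers and $\eta$ element agents has size $kg+\beta+\eta$. We claim that
\begin{equation}\label{eq:count}
2\beta+\eta\le2g.
\end{equation}
If $\beta=0$, this holds because each element agent needs a friend and each center is a friend of two of them. If $\beta>0$, take any blocker in $C$, with $d\le g$ friends in $C$. Lemma~\ref{lem:size}, applied with the values $a$ and $b$, gives
\[
kg+\beta+\eta\le(k+1)d\le(k+1)g.
\]
So $\beta+\eta\le g$ and~\eqref{eq:count} holds. Equality in~\eqref{eq:count} requires $\eta=0$ and $\beta=d=g$.

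Summed over all coalitions, both sides of~\eqref{eq:count} equal $2|T|$. Hence equality holds everywhere. A coalition with a blocker thus consists of equally many blockers and gadgets, all of one type. This proves $(*)$.

\medskip
In the remaining two constructions, an agent values her friends at $a$ and everybody else at $-b$. Together they cover every mixed $A$.

\medskip\noindent\emph{General games, $k\ge2$.}
The gadget $K_\tau$ consists of a center and $k-2$ leaves. Each blocker gets a private \emph{escort}, who is her only friend. An escort likes the centers of her blocker's type. A leaf likes its center, an element agent likes the centers of her triples, and centers like everybody.

Given a perfect matching, join each matched gadget with its two elements, and each other gadget with a blocker of its type and her escort. All coalitions have size $k+1$, and every agent has a friend in her coalition. The partition is positive by~\eqref{eq:k}.

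In a positive partition, the coalition of a blocker contains her escort, a center of her type, and the leaves of that center. These are $k+1$ agents, and by Lemma~\ref{lem:size} there is nobody else. This proves $(*)$.

\medskip\noindent\emph{General games, $k=1$.}
Now $a\le b$. Put $d=\lfloor b/a\rfloor+1\ge2$, so that $(d-1)a\le b<da\le2b$ and $(d+1)a\le3b$. To have positive utility, an agent with fewer than $d$ friends in her coalition can afford no enemy. With $d$ friends she can afford one enemy but not two, and with $d+1$ friends at most two.

The gadget $K_\tau$ consists of $d+1$ mutual friends, one of whom is called $c_\tau$. For $\tau=(x,y,z)$, agent $y$ is a mutual friend of all members of $K_\tau\setminus\{c_\tau\}$, and $z$ is a mutual friend of $c_\tau$. The blockers of type $x$ like $c_\tau$ and $d-1$ other members of $K_\tau$. There are no further friendships. In particular, nobody likes a blocker.

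Given a perfect matching, form $(K_\tau\setminus\{c_\tau\})\cup\{y\}$ and $\{c_\tau,z\}$ for each matched triple. These are cliques of mutual friends. Join each other gadget with a blocker of its type. There, every agent has $d$ friends and one enemy, so the partition is positive.

Conversely, let $C$ be the coalition of a blocker $p$ in a positive partition. Every other member of $C$ has $p$ as an enemy, and so has at least $d$ friends in $C$.

Suppose that some $K_\tau$ meets $C$ without being contained in it. A member of $K_\tau\cap C$ has at most $|K_\tau\cap C|\le d$ friends in $C$. Hence $|K_\tau\cap C|=d$, each of these agents has her element friend in $C$, and $|C|\le d+2$. There is room for only one element agent, so $K_\tau\cap C=K_\tau\setminus\{c_\tau\}$. But then $p$ has at most $d-1$ friends and at least one enemy in $C$, a contradiction.

Since $p$ needs a friend, $C$ therefore contains a whole gadget $K_\tau$ of her type, say with $\tau=(x,y,z)$. Gadget members have $d+1$ friends in total, so $|C|\le d+4<2(d+1)+1$. Thus no second gadget is contained in $C$, and none meets it. Then $z\notin C$, because $z$ would have only one friend there. So $c_\tau$ has exactly $d$ friends in $C$, which forces $|C|\le d+2$ and $C=K_\tau\cup\{p\}$. This proves $(*)$. \qed
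\end{proof}

\gapthm*
\begin{proof}
We may assume that $\varepsilon<1/2$ and that $H$ has $s\ge2$ vertices. A \emph{type} is a pair $(w,c)$ of a vertex of $H$ and a color $c\in\mathbb Z_3$. Types $(w,c)$ and $(w',c')$ \emph{conflict} if $w=w'$, or if $ww'$ is an edge and $c=c'$. In particular, each type conflicts with itself. The sets of $s$ pairwise nonconflicting types are exactly the proper $3$-colorings of $H$.

Create $M=s^{\lceil3/\varepsilon\rceil}$ agents of each type. Then $n=3sM$ and $s^2\le n^{2\varepsilon/3}$. Put $\mu=\min\{a,b\}$ and $\theta=2/(2s-1)\in(0,1)$. Independently for each pair of agents, choose their mutual valuation from $\{-b,a\}$. Its mean is $\mu(\theta-1)$ if their types conflict, and $\mu\theta$ otherwise. Both means lie in $[-b,a]$, and the required probabilities can be realized with fair coins up to negligible error.

\medskip\noindent\emph{$H$ is $3$-colorable.}
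The three cyclic shifts of a proper coloring partition the types. Form the three corresponding coalitions of size $sM$. An agent conflicts only with the $M-1$ other members of her own type, so her expected utility is
\[
\mu\big(\theta(sM-1)-(M-1)\big)\ge\mu(\theta s-1)M\ge\frac{\mu n}{6s^2}.
\]
By Hoeffding's inequality, her utility falls more than $(a+b)\sqrt{n\ln n}$ below its mean with probability at most $n^{-2}$. For large $s$, all utilities are thus at least $n^{1-\varepsilon}$ with probability at least $1-1/n$.

\medskip\noindent\emph{$H$ is not $3$-colorable.}
Fix a coalition $C$ of size $m$, and let $W(C)=\sum_{i\in C}u_i(C)$. The nonconflicting pairs in $C$ form a $K_s$-free graph. By Tur\'an's theorem, it has at most $(1-\frac1{s-1})m^2/2$ edges. So at least $m^2/(s-1)-m$ ordered pairs of distinct agents in $C$ conflict, and
\[
\Ex\,W(C)\le\mu\Big(\theta m^2-\frac{m^2}{s-1}+m\Big)\le\mu m-\frac{\mu m^2}{2s^2}.
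\]
The variable $W(C)$ is a sum of at most $m^2/2$ independent terms, each with range $2(a+b)$. By Hoeffding's inequality, it exceeds its mean by more than $(a+b)m\sqrt{3m\ln n}$ with probability at most $n^{-3m}$. There are at most $n^m$ coalitions of size $m$. With probability $1-\mathcal O(n^{-2})$, all coalitions therefore satisfy
\[
\frac{W(C)}{m}\le\mu+(a+b)\sqrt{3m\ln n}-\frac{\mu m}{2s^2}
\le\mu+\frac{3(a+b)^2s^2\ln n}{2\mu}.
\]
The last step maximizes over $m$. For large $s$, the bound is at most $n^\varepsilon$. It holds for the average utility in every coalition, and hence in every partition. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:aeg}}

\aegthm*
\begin{proof}
Suppose that there is such an algorithm, with $0<\varepsilon<1$. Let $H$ be a graph with $s$ vertices and chromatic number $\chi$. For an induced subgraph on $m$ vertices, build a symmetric AEG with two agents per vertex. Two agents are enemies exactly if their vertices are adjacent.

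A coloring with at most $\chi$ nonempty classes of sizes $m_1,m_2,\dots$ yields a partition in which the agents of class $j$ have utility $2m_j-1\ge m_j$. The reciprocals of the $2m$ utilities sum to at most $2\chi$. Since the geometric mean is at least the harmonic mean, $\NW(\pi^*)\ge m/\chi$.

The algorithm thus returns an IR partition with Nash welfare at least $m^\varepsilon/(2\chi)$. Some coalition has at least that many members, and IR coalitions contain no enemies. We obtain an independent set of size at least $m^\varepsilon/(4\chi)$.

Give this set a new color, delete it, and repeat. Spreading each color evenly over its vertices shows that at most $4\chi\sum_{j=1}^s j^{-\varepsilon}=\mathcal O(\chi s^{1-\varepsilon})$ colors are used. But approximating the chromatic number within $s^{1-\varepsilon/2}$ is $\cNP$-hard~\cite{Zuc07}. \qed
\end{proof}

\subsection*{Proofs for Section~\ref{sec:afg}}

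We first amplify a constant gap for exact cover into an unbounded gap for a covering problem on trees. We then encode that problem in an AFG.

\paragraph{The starting problem.}
An instance consists of a universe $U$ and an indexed family $\mathcal S$ of nonempty subsets. Each $e\in U$ lies in exactly three members $S_1(e),S_2(e),S_3(e)$ of $\mathcal S$. For some rational constant $\delta\in(0,1)$, it is $\cNP$-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some subfamily covers every element exactly once.
\item \emph{No:} for every subfamily, at least $\delta|U|$ elements are not covered exactly once.
\end{itemize}

This is the gap version of monotone 1-in-3 satisfiability, with constraints as elements and variables as sets. It follows from the PCP theorem for 3SAT~\cite{ALMSS98} by the usual local replacement~\cite{Sch78}. Indeed, write $[x,y,z]$ for ``exactly one is true''. With fresh auxiliary variables, a clause $x\vee y\vee z$ is expressed by $[\neg x,s_1,s_2]$, $[s_2,y,s_3]$ and $[s_3,s_4,\neg z]$. A negation $\bar x$ of a variable $x$ is expressed by $[x,\bar x,f]$, where $[f,f_1,f_2]$, $[f,f_2,f_3]$ and $[f_1,f_2,f_3]$ force $f$ to be false. Each clause produces a bounded number of constraints, so a constant gap remains.

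\paragraph{Trees and tests.}
Put $w(S)=|S|/|U|$, so that $\sum_{S\in\mathcal S}w(S)=3$. The \emph{nodes} of the tree of height $h$ are the sequences $\sigma$ of at most $h$ members of $\mathcal S$. The weight $w(\sigma)$ is the product of the weights of the entries. In particular, the root, which is the empty sequence, has weight $1$. The total weight is $\sum_{i=0}^h3^i\le3^{h+1}/2$. A \emph{subtree} is a possibly empty set $R$ of nodes that is closed under taking prefixes. Its \emph{cost} is $c(R)=\sum_{\sigma\in R}w(\sigma)$.

There is one \emph{test} of height $0$, and its only \emph{target} is the root. A test of height $h\ge1$ is a tuple $(e,g_1,g_2,g_3)$ of an element and three tests of height $h-1$. Its targets are the sequences $(S_j(e),\sigma)$ with $j\in\{1,2,3\}$ and $\sigma$ a target of $g_j$. Thus there are $J=|U|^{(3^h-1)/2}$ tests of height $h$, each with $3^h$ targets. Let $p(R)$ be the fraction of them that have a target in $R$.

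Let $h\ge1$ and $R\ne\emptyset$. For $S\in\mathcal S$, the set $R_S=\{\sigma:(S,\sigma)\in R\}$ is a subtree of the tree of height $h-1$. For uniformly random $e\in U$,
\begin{equation}\label{eq:rec}
c(R)=1+\Ex_e\sum_{S\ni e}c(R_S),\qquad
p(R)=\Ex_e\Big[1-\prod_{S\ni e}\big(1-p(R_S)\big)\Big].
\end{equation}

The next lemma measures the loss at one level of the tree. Its potential $\varphi(t)=t+t^2/4$ charges both overlapping and uneven coverage.

\begin{lemma}\label{lem:step}
Consider a no-instance and numbers $p_S\in[0,1]$ for $S\in\mathcal S$. Put $y_e=1-\prod_{S\ni e}(1-p_S)$ and $p=\Ex_e\,y_e$. Then
\[
\Ex_e\sum_{S\ni e}\varphi(p_S)\ge\varphi(p)+\frac{\delta p^2}{72}.
\]
\end{lemma}
\begin{proof}
For $s,t\in[0,1]$ we have $(s+t-st)^2\le(s+t)^2$, and hence
\[
\varphi(s)+\varphi(t)\ge\varphi(s+t-st)+st/2.
\]
Let $o_e$ be the product of the two largest of the three numbers $p_S$ with $S\ni e$. Applying the inequality first to these two, and then to the result and the third, gives $\sum_{S\ni e}\varphi(p_S)\ge\varphi(y_e)+o_e/2$. Since $\Ex_e\,\varphi(y_e)=\varphi(p)+\Ex_e(y_e-p)^2/4$, it suffices to show
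\[
\Ex_e\Big[\frac{o_e}2+\frac{(y_e-p)^2}4\Big]\ge\frac{\delta p^2}{72}.
\]
Consider the subfamily $\{S:p_S\ge p/6\}$. If it covers $e$ at least twice, then $o_e/2\ge p^2/72$. If it does not cover $e$, then $y_e\le p/2$ and $(y_e-p)^2/4\ge p^2/16$. One of the two cases occurs for at least a $\delta$ fraction of the elements. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\kappa=\delta/400$, and consider the tree of height $h$. In a yes-instance, some subtree has $c(R)=h+1$ and $p(R)=1$. In a no-instance, every subtree has $c(R)\ge\kappa(h+1)^2p(R)$.
\end{lemma}
\begin{proof}
In a yes-instance, take all sequences whose entries belong to a fixed exact cover. The claim follows from~\eqref{eq:rec} by induction.

In a no-instance, we prove $c(R)\ge\kappa(h+1)^2\varphi(p(R))$ by induction on $h$. This is clear if $R$ is empty or $h=0$. Otherwise write $p=p(R)$. By~\eqref{eq:rec}, the induction hypothesis and Lemma~\ref{lem:step},
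\[
c(R)\ge\kappa h^2\varphi(p)+1+\frac{\kappa\delta h^2p^2}{72}
\ge\kappa h^2\varphi(p)+2hp\sqrt{\frac{\kappa\delta}{72}}
\ge\kappa h^2\varphi(p)+4\kappa hp.
\]
The second step uses $1+x^2\ge2x$, and the third uses $\delta=400\kappa$. Finally, $(2h+1)\varphi(p)\le3h\cdot\frac54p\le4hp$, which completes the induction. \qed
\end{proof}

\afgthm*
\begin{proof}
Fix an instance $(U,\mathcal S)$ and a height $h\ge1$. We may assume that $|U|$ exceeds a sufficiently large absolute constant. Put
\[
M=|U|^{3^{h+1}},\qquad\lambda=\lceil\log_2M\rceil,\qquad L=\frac{M}{(h+1)\lambda}.
\]
Then $\lambda\ge3^{h+1}$ and $2^{\lambda/2}\le M+1\le4^\lambda$. The number $J$ of tests divides $M$ and is at most $\sqrt M$. Since $|\mathcal S|\le3|U|$, the number of nodes is at most $(3|U|)^{h+1}\le\sqrt M$.

\medskip\noindent\emph{The game.}
The following list gives all agents and all friendships.
\begin{itemize}
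\item There are two pairs $\{r,r'\}$ and $\{t,t'\}$ of mutual friends.
\item There are $M$ \emph{followers}, each of whom likes only $r$.
\item For each node $\sigma$, there is a \emph{chain} of $\lceil Lw(\sigma)\rceil$ agents. A chain agent likes all followers and her predecessor. The predecessor of the first agent in a chain is the last agent in the chain of the parent node. For the root, it is $t$.
\item For each test, there is a \emph{tester}, who likes the last agents in the chains of its targets. Each tester has $M/J$ \emph{fans}, who like only her.
\end{itemize}
Let $Q$ be the number of agents who are neither followers nor fans, so that $n=2M+Q$. As $M$ is large and $h+1\le\lambda$,
\begin{equation}\label{eq:Q}
Q+2\le6+2\sqrt M+\frac{3^{h+1}L}{2}\le6+2\sqrt M+\frac{M}{2(h+1)}\le\frac M{h+1}.
\end{equation}
In particular, $2M\le n\le3M$. We normalize utilities by
\[
\rho_i(\pi)=\frac{u_i(\pi)}{n|F_i|}\le1,\qquad B=\Big(\prod_{i\in N}n|F_i|\Big)^{1/n}.
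\]
Then $\NW(\pi)/B$ is the geometric mean of the numbers $\rho_i(\pi)$.

\medskip\noindent\emph{Yes-instances.}
Take the subtree $R$ from Lemma~\ref{lem:tree}. One coalition consists of $t$, $t'$, the chains of the nodes in $R$, all testers and all fans. The remaining agents form a second coalition.

Since $R$ is closed under prefixes and $p(R)=1$, every agent $i$ has $f_i\ge1$ friends in her coalition. Each coalition misses at least $M\ge n/3$ agents. Hence $u_i\ge nf_i-2n/3\ge nf_i/3$, that is, $\rho_i\ge f_i/(3|F_i|)$.

We have $f_i/|F_i|\ge1/2$, except possibly for the testers and the agents in the chains of $R$. The number of these exceptions is at most
\[
L(h+1)+2\sqrt M\le2M/\lambda\le n/\lambda,
\]
and each of them has $f_i/|F_i|\ge1/(M+1)\ge4^{-\lambda}$. Thus $\prod_i\rho_i\ge6^{-n}4^{-n}$, and
\begin{equation}\label{eq:yes}
\NW(\pi^*)\ge B/24.
\end{equation}

\medskip\noindent\emph{No-instances.}
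Let $\pi$ be any positive partition; all other IR partitions have Nash welfare $0$. Every agent has a friend in her coalition. In particular, the coalition $C$ of $r$ contains all followers. A chain agent outside $C$ must therefore be with her predecessor, and she has $\rho_i\le1/(M+1)$.

Let $R$ be the set of nodes whose last chain agent is outside $C$, and put $p=p(R)$. By the preceding observation, $R$ is a subtree and its chains lie entirely outside $C$. By Lemma~\ref{lem:tree}, they contain at least $Lc(R)\ge\kappa(h+1)pM/\lambda$ agents. Together, these agents contribute to $\NW(\pi)/B$ a factor of at most
\begin{equation}\label{eq:cost}
(M+1)^{-\kappa(h+1)pM/(\lambda n)}\le2^{-\kappa(h+1)p/6}.
\end{equation}

If a fan is outside $C$, then so is her tester, whose test must then have a target in $R$. Hence at most $pM$ fans, and at most $pM+Q$ agents overall, are outside $C$. Put $z=(pM+Q+2)/n$. By~\eqref{eq:Q},
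\[
0<z\le\frac12\Big(p+\frac1{h+1}\Big)\le1.
\]
The coalition $C$ contains at least $n-Q-pM\ge(1-z)n$ followers and fans. Each has exactly one friend, and utility $n-(|C|-2)\le zn$. Together, these agents contribute a factor of at most
\begin{equation}\label{eq:gain}
z^{1-z}\le2z\le p+\frac1{h+1},
\end{equation}
where we used $z^{-z}\le \exp(1/\mathrm e)<2$.

All other agents have $\rho_i\le1$. Multiplying~\eqref{eq:cost} and~\eqref{eq:gain}, and using $x2^{-x}\le1$ for $x\ge0$, we obtain
\begin{equation}\label{eq:no}
\frac{\NW(\pi)}B\le\Big(p+\frac1{h+1}\Big)2^{-\kappa(h+1)p/6}
\le\frac6{\kappa(h+1)}+\frac1{h+1}\le\frac7{\kappa(h+1)}.
\end{equation}

\medskip\noindent\emph{The choice of $h$.}
By~\eqref{eq:yes} and~\eqref{eq:no}, any approximation with ratio below $\kappa(h+1)/168$ distinguishes yes-instances from no-instances. The game can be built in time polynomial in $n$. So can the necessary comparison be made, by raising both sides to the $n$-th power.

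For constant $h$, the number $n$ is polynomial in $|U|$. Since $h$ is arbitrary, this rules out every constant ratio unless $\cP=\cNP$.

For $h=\lceil\log_3\log_2|U|\rceil$, we have $n=|U|^{\mathcal O(\log|U|)}$ and $\log\log n=\mathcal O(h)$. A ratio of $o(\log\log n)$ is then below $\kappa(h+1)/168$ for all large $|U|$. This proves the second claim. \qed
\end{proof}

\end{document}
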